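# How Many Principal Components Does Nyström Kernel PCA Recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method makes kernel principal component analysis (KPCA) affordable by searching for components in a space generated by $m$ random landmarks. Its statistical guarantees concern reconstruction error, which does not tell us whether the computed components resemble the true ones. We determine how many of them do, for Matérn-type kernels on the circle with eigenvalue decay $j^{-\alpha}$, $\alpha>1$, and a smooth data density $p$. Given enough data, the reconstruction error is asymptotically optimal for up to $m^{1-\epsilon}$ components, but the components themselves are lost much earlier. With plain subsampling and a non-uniform analytic $p$, they are recovered up to index $m^{\alpha/(\alpha+1)}$. With landmarks drawn proportionally to $p^{1/\alpha}$, the limiting shape of leverage score sampling, they are recovered up to index $m^{(2\alpha+1)/(2\alpha+2)}$. Both exponents are sharp: beyond them, a true component is asymptotically orthogonal to every Nyström component. A bounded reweighting of the landmarks therefore gives a polynomial gain.

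## 1 Introduction

Principal component analysis describes a random vector by its coordinates along the directions of largest variance. Kernel PCA (Schölkopf et al., 1998) does this for the feature $k(\cdot,X)$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. The directions are then the eigenfunctions $\phi_1,\phi_2,\dots$ of a covariance operator $\Sigma$, and a point $x$ is represented by $(\phi_1(x),\dots,\phi_\ell(x))$.

Empirical KPCA (EKPCA) estimates $\ell$ eigenfunctions from $n$ observations in $O(n^2\ell)$ operations. Its Nyström version (NY-EKPCA) restricts the search to a space generated by $m$ landmarks and costs $O(nm^2)$. Sterge and Sriperumbudur (2021) studied centered NY-EKPCA through two reconstruction errors, one in $\mathcal H$ and one in $L^2(\mathbb P)$. For eigenvalues of order $j^{-\alpha}$, they showed that $m\gtrsim\ell^\alpha\log n$ landmarks give the rates of EKPCA in both.

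These errors depend only on the span of the computed components. They also barely change when that span mixes directions with nearly equal eigenvalues. The coordinates that a user plots or interprets are individual eigenfunctions. We therefore ask: **up to which index are the Nyström components close to the true ones?**

### 1.1 Contributions

We answer this for periodic Matérn and Sobolev kernels of every smoothness, with $\ell$ and $m$ powers of $n$ and $\ell\le n^{1/2-\epsilon}$.

*(i)* In Section 4.1 we show that both reconstruction errors are optimal, with leading constant one and up to the cost of estimating the mean, as soon as $\ell\le m^{1-\epsilon}$. The landmark density does not matter here.

*(ii)* In Section 4.2 we show that the components have a sharp transition at $\ell=m^\rho$, where $\rho<1$ depends on the landmark density $q$. If $q\propto p^{1/\alpha}$, then $\rho=\frac{2\alpha+1}{2\alpha+2}$. For every other pair of analytic densities, $\rho=\frac{\alpha}{\alpha+1}$. Above the transition, $\phi_\ell$ is asymptotically orthogonal to all the computed components, so relabeling them does not help.

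### 1.2 Related Work

The reconstruction error of NY-EKPCA was also studied by Sterge et al. (2020) and Hallgren (2021). Schreiber (2026) studies how well a landmark space contains a leading eigenspace. Nakatsukasa and Tang (2026) compare ways of extracting eigenpairs from a given subspace. Without the Nyström approximation, Jirak and Wahl (2023) prove consistency of empirical eigenvectors up to index $\sqrt n$, apart from logarithms, under polynomial decay. Stankewitz and Wahl (2026) treat kernel matrices.

If sampling error is ignored, the residual bound of Rudi et al. (2015) and the Davis–Kahan theorem already give recovery below $m^{\alpha/(\alpha+1)}$. For $\alpha=2$, this is the exponent of the finite element pollution effect (Ihlenburg and Babuška, 1995). To our knowledge, the orthogonality above this threshold is new, as are both sides of the threshold $m^{(2\alpha+1)/(2\alpha+2)}$. Pauwels et al. (2018) identified $p^{1/\alpha}$ as the limiting density of leverage score sampling for Sobolev kernels on the line.

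The scaling behind our second exponent is familiar from weakly disordered Schrödinger operators (Kritchevski et al., 2012). Here the disorder is non-local and depends nonlinearly on all the landmarks. We control it with the Newton basis (Müller and Schaback, 2009), a sampling inequality of the type in Narcowich et al. (2005), and the double commutator identity behind Agmon estimates. The lower bound adapts the Cramér–Rao argument.

## 2 Definitions and Notation

Let $\mathbb T=\mathbb R/\mathbb Z$, $e_\nu(x)=e^{2\pi\mathrm i\nu x}$ and $\langle\nu\rangle=1\vee|\nu|$. Fourier coefficients are written $\hat u_\nu$, and $Q_N$ projects onto the frequencies $|\nu|\le N$. The Fourier multiplier with symbol $\langle\nu\rangle^\alpha$ is $D_0$. Unmarked norms are $L^2(\mathbb T)$ norms or operator norms. Inner products are linear in the first argument, and functions also denote multiplication operators. An operator has *order* $d$ if it is bounded between the Sobolev spaces $H^s\to H^{s-d}$ for all $s$.

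Constants in $\lesssim$ depend only on the kernel, the densities and fixed exponents. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$. We write $X\prec Y$ if $X\le n^\epsilon Y$ w.o.p. for every $\epsilon>0$. Such bounds are uniform in the deterministic parameters, so polynomially many of them hold simultaneously. *Polynomially small* means $O(n^{-c})$ for some $c>0$.

## 3 Kernel PCA and its Nyström Approximation

**Assumption 1.** $k(x,y)=\sum_\nu\kappa_\nu e_\nu(x-y)$, where $\kappa_\nu=\kappa_{-\nu}>0$ and $\kappa_\nu=c|\nu|^{-\alpha}(1+O(\nu^{-2}))$ for some $c>0$ and $\alpha>1$. The observations $X_1,\dots,X_n$ are i.i.d. from a law $\mathbb P$ with positive $C^\infty$ density $p$ on $\mathbb T$.

This covers the periodic Matérn kernels, for which $\kappa_\nu\propto(c_1+\nu^2)^{-\alpha/2}$.

### 3.1 Kernel PCA in the Population and Sample

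Define $\Sigma$ and $\widehat\Sigma$ on $\mathcal H$ by
$$\langle\Sigma f,f\rangle_{\mathcal H}=\operatorname{Var}f(X),\qquad \langle\widehat\Sigma f,f\rangle_{\mathcal H}=\frac1{2n(n-1)}\sum_{i\ne i'}(f(X_i)-f(X_{i'}))^2 .$$
Let $(\lambda_i,\phi_i)$ be the orthonormal eigensystem of $\Sigma$, in decreasing order. As for sines and cosines, the eigenvalues come in pairs.

**Proposition 3.1.** *There are $c_0>0$ and $j_0$ such that, for $j\ge j_0$, the interval $\big(c_0(j+\frac14)^{-\alpha},\,c_0(j-\frac14)^{-\alpha}\big)$ contains $\lambda_{2j-1}$, $\lambda_{2j}$ and no other eigenvalue.*

This is a standard feature of elliptic operators on the circle, and we prove it in Section 6.2. The two eigenvalues coincide when $p$ is uniform. The object to be estimated is therefore the projector $\Pi_j$ onto $\operatorname{span}\{\phi_{2j-1},\phi_{2j}\}$.

### 3.2 Approximate Kernel PCA using the Nyström Method

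**Assumption 2.** The set $Z$ of $m$ landmarks is obtained in one of two ways. Either it is a uniformly chosen subsample of the data, in which case we put $q=p$, or it is drawn independently of the data, i.i.d. from a positive $C^\infty$ density $q$. The function $b=p/q^\alpha$ is either constant (the *balanced* case) or has only Lebesgue-null level sets (the *unbalanced* case).

For real-analytic $p$ and $q$, one of the two cases always holds. Plain subsampling is balanced only when $p$ is uniform.

Following Sterge and Sriperumbudur (2021), let $\bar P_m$ be the orthogonal projector onto
$$\bar{\mathcal H}_m=\Big\{\sum_{y\in Z}c_y\,k(\cdot,y):\ \sum_{y\in Z}c_y=0\Big\}.$$
NY-EKPCA maximizes the empirical variance over this space. It returns an orthonormal eigensystem $(\tilde\lambda_i,\tilde\phi_i)_{i<m}$ of $\bar P_m\widehat\Sigma\bar P_m$ in $\bar{\mathcal H}_m$, in decreasing order. Let $\tilde\Pi_j$ project onto $\operatorname{span}\{\tilde\phi_{2j-1},\tilde\phi_{2j}\}$, and let $P^\ell_{nys}$ project onto $\operatorname{span}\{\tilde\phi_1,\dots,\tilde\phi_\ell\}$.

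**Assumption 3.** $m=\lceil n^\gamma\rceil$ and $\ell=\lceil n^\theta\rceil$, where $0<\theta<\gamma\le1$ and $\theta<\frac12$.

The condition $\theta<\frac12$ is the range of Jirak and Wahl (2023) mentioned above. Within it, the failures that we find are caused by the Nyström approximation alone.

## 4 Reconstruction vs. Recovery: Main Results

### 4.1 Reconstruction error in $\mathcal H$-norm and $L^2(\mathbb P)$-norm

Let $m_{\mathbb P}=\mathbb E\,k(\cdot,X)$, let $\widehat m_{\mathbb P}$ be its empirical version, and define $\mathfrak I:\mathcal H\to L^2(\mathbb P)$ by $\mathfrak If=f-\mathbb Pf$. For a new observation $X$, put
$$\varepsilon_X=k(\cdot,X)-m_{\mathbb P}-P^\ell_{nys}\big(k(\cdot,X)-\widehat m_{\mathbb P}\big).$$
The two reconstruction errors are $R^\ell_{nys}=\mathbb E_X\|\varepsilon_X\|_{\mathcal H}^2$ and $T^\ell_{nys}=\mathbb E_X\|\mathfrak I\varepsilon_X\|^2_{L^2(\mathbb P)}$. Their values for population KPCA are $\sum_{i>\ell}\lambda_i$ and $\sum_{i>\ell}\lambda_i^2$.

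**Theorem 4.1.** *Under Assumptions 1–3,*
$$R^\ell_{nys}=(1+o_P(1))\sum_{i>\ell}\lambda_i+O_P(n^{-1}),\qquad T^\ell_{nys}=(1+o_P(1))\sum_{i>\ell}\lambda_i^2+O_P(n^{-1}).$$

*Remark 1.* The $O_P(n^{-1})$ terms come from estimating $m_{\mathbb P}$. The landmark space also nearly contains $\phi_\ell$ throughout this range, since (2) and (3) below give $\|(I-\bar P_m)\phi_\ell\|_{\mathcal H}^2\prec(\ell/m)^\alpha$.

### 4.2 Recovery of individual components

Set
$$\rho=\frac{2\alpha+1}{2\alpha+2}\ \text{ in the balanced case},\qquad \rho=\frac{\alpha}{\alpha+1}\ \text{ in the unbalanced case}.$$

**Theorem 4.2.** *Under Assumptions 1–3, the following limits hold in probability.*

*(i) If $\theta<\rho\gamma$, then for a constant $j_0$ depending only on $k$ and $p$,*
$$\max_{j_0\le j\le\ell}\|\tilde\Pi_j-\Pi_j\|\to0 .$$

*(ii) If $\theta>\rho\gamma$, then*
$$\max_{i<m}|\langle\tilde\phi_i,\phi_\ell\rangle_{\mathcal H}|\to0 .$$

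*Remark 2.* The exponents have a simple informal explanation. At frequencies well below $m$, the Nyström residual acts like multiplication by a multiple of $m^{-\alpha}b$, plus a white noise of amplitude $m^{-\alpha-1/2}$. Components mix when the perturbation exceeds the eigenvalue gap $\ell^{-\alpha-1}$. If $b$ is constant, the first term shifts nearby eigenvalues equally and does not move the eigenfunctions, so only the noise matters.

**Corollary 4.3** (Cost of recovery). *Under Assumptions 1–3, charge $nm^2$ operations for NY-EKPCA and $n^2\ell$ for EKPCA.*

*(i) In the balanced case, for every $\theta<\frac12$ there is a $\gamma$ for which Theorem 4.2(i) applies and NY-EKPCA is polynomially cheaper than EKPCA.*

*(ii) In the unbalanced case, the same holds if $\theta<\frac\alpha{\alpha+2}$. If $\theta>\frac\alpha{\alpha+2}$, then Theorem 4.2(ii) applies whenever NY-EKPCA is the cheaper method.*

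*Remark 3.* *(i)* For the periodic Laplace kernel ($\alpha=2$), the two thresholds are $m^{2/3}$ and $m^{5/6}$. Covering every $\theta<\frac12$ takes $n^{3/4}$ unbalanced landmarks or $n^{3/5}$ balanced ones.

*(ii)* If $\alpha<(1+\sqrt5)/2$, then $\alpha<(\alpha+1)/\alpha$. Plain subsampling can then satisfy the condition $m\gtrsim\ell^\alpha\log n$ of Sterge and Sriperumbudur (2021) and still miss $\phi_\ell$ entirely.

## 5 Discussion

For $m^\rho\ll\ell\ll m$, the landmark space nearly contains $\phi_\ell$ and the reconstruction errors are optimal, yet no computed component resembles $\phi_\ell$. The result also gives a new reason for leverage score sampling. The usual reason is that it protects against very uneven scores. Here $q/p$ is bounded above and below, and the gain comes from making the mean residual constant in space.

We assume that the landmark density is exactly proportional to $p^{1/\alpha}$ in the balanced case, so estimated leverage scores are not covered. We also leave open the critical case $\theta=\rho\gamma$ and higher dimensions, where eigenvalue spacings are less regular.

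## 6 Proofs

### 6.1 A resolvent formula

Put $h=(\log n)^2/m$, and call a set *$h$-dense* if it meets every arc of length $h$. W.o.p., $Z$ and its images under the fixed diffeomorphisms below are $h$-dense, even after any one point is removed. We work on this event. Its complement is negligible in expectations, because all the variables involved are polynomially bounded.

By scaling, take $c=1$ in Assumption 1. Let $[f]^2=\sum_{\nu\ne0}|\hat f_\nu|^2/\kappa_\nu$, the squared distance in $\mathcal H$ from $f$ to the constants. The space $\mathcal N_Z=\{f\in\mathcal H:f|_Z=0\}$ with norm $[\cdot]$ is an RKHS. We write $A_Z$ for both its kernel and the associated integral operator, so that
$$\langle A_Zu,u\rangle=\sup_{f\in\mathcal N_Z}|\langle u,f\rangle|^2/[f]^2.\tag{1}$$
On $L^2(\mathbb P)$, let $A^{\mathbb P}u=A_Z(pu)$. The orthogonal complement of $\bar{\mathcal H}_m$ consists of the functions that are constant on $Z$. Hence, if $\mathbb Pu=0$,
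$$\|(I-\bar P_m)\mathfrak I^*u\|_{\mathcal H}^2=\langle A^{\mathbb P}u,u\rangle_{L^2(\mathbb P)}.\tag{2}$$

**Change of coordinates.** For a smooth positive density $r$, let $s_r(x)=\int_0^xr$. Define a unitary map $U_r:L^2(\mathbb P)\to L^2(\mathbb T)$ and a function $w_r$ by
$$(U_rf)\circ s_r=f\sqrt{p/r},\qquad w_r\circ s_r=\sqrt{p/r^\alpha}.$$
Fix $r\propto p^{1/\alpha}$, so that $w_r^2$ is a constant $c_0$. Divide $\Sigma$ by $c_0$ and multiply $\widehat\Sigma$ by $(n-1)/(nc_0)$, which changes no eigenfunction. Put
$$J=c_0^{-1/2}U_r\mathfrak I,\quad L=JJ^*,\quad \chi=U_r1,\quad \mathsf C=I-\chi\otimes\chi,\quad A=c_0^{-1}U_rA^{\mathbb P}U_r^* .$$
Then $\Sigma=J^*J$, and (2) gives $\tilde L:=J\bar P_mJ^*=L-\mathsf CA\mathsf C$.

Let $D$ be the operator of the form $u\mapsto c_0[U_r^*u]^2$. Its kernel is spanned by $\chi$, and $LD=\mathsf C$. Its eigenvalues are therefore $0,1/\lambda_1,1/\lambda_2,\dots$. With $A_0=A_{s_r(Z)}$, Lemmas A.1 and A.2 give
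$$D-D_0\text{ has order }\alpha-2,\qquad \|A\|+\|A_0\|\lesssim h^\alpha,\qquad \|A-A_0\|\lesssim h^{\alpha+1}.\tag{3}$$
In the balanced case $q=r$, so the points of $s_r(Z)$ are i.i.d. uniform.

**The formula.** For $\operatorname{Re}z>0$, define $S=z(A+z)^{-1}$ and $M(z)=zD-S$. If $\operatorname{Im}z>0$, then $M/z$ has strictly positive imaginary part, so $M$ is invertible, and
$$G(z):=(\tilde L-z)^{-1}\mathsf C=-z^{-1}\big(S+SM^{-1}S\big).\tag{4}$$
To check this, take any $w$ and set $v=-M^{-1}Sw$ and $u=z^{-1}S(v-w)$. Then $Dv=u$, so $u\perp\chi$ and $Lu=\mathsf Cv$. Also $(A+z)u=v-w$. Hence $(\tilde L-z)u=\mathsf Cw$.

We also use the *model pair* $(D_0,A_0)$, with $\tilde L_0=D_0^{-1}-A_0$ and $G_0=(\tilde L_0-z)^{-1}$. Formula (4) holds for it with $\mathsf C=I$.

**Scales.** For $j_0\le j\le\ell$, put $\mu=j^{-\alpha}$, $g=\mu/j$, $\mathcal I=[\mu/2,2\mu]$ and
$$\Gamma=m^{-2\alpha-1}/g\ \text{ (balanced)},\qquad \Gamma=m^{-\alpha}\ \text{ (unbalanced)}.$$
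In both cases $\Gamma/g$ is a positive power of $j/m^\rho$. The ratios $\Gamma/\mu$ and $h^\alpha/\mu$ are polynomially small.

For $t'\asymp\mu$ and $g\le\eta\le\mu$, let
$$W=|(t'+\mathrm i\eta)D_0-I|,\qquad \|X\|_W=\|W^{-1/2}XW^{-1/2}\|,\qquad \nu_*=t'^{-1/\alpha}.$$
The symbol of $W$ satisfies $W_\nu\gtrsim\eta/\mu+|\langle\nu\rangle-\nu_*|/j$ for all $\nu$, and $W_\nu\gtrsim(|\nu|/j)^\alpha$ for $|\nu|\ge2\nu_*$. Consequently
$$\|W^{-1}\|\lesssim\mu/\eta,\qquad \operatorname{tr}W^{-1}\lesssim j\log j,\qquad \mu\|D-D_0\|_W\lesssim j^{1-(2\wedge\alpha)}.\tag{5}$$
We choose $j_0$ so that the last quantity is a sufficiently small constant.

### 6.2 Proof of Proposition 3.1

Take $t=(j\pm\frac14)^{-\alpha}$, and form $W$ with $t'=\mu$ and $\eta=g$. Then $|tD_0-I|\gtrsim W$. By (5), $tD-I$ is negative definite on the negative spectral subspace of $tD_0-I$ and positive definite on the positive one. It is thus invertible and has $2j\pm1$ negative eigenvalues, which proves the claim. ∎

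We record a consequence. We have $\|(D-j^\alpha)e_{\pm j}\|\lesssim j^{\alpha-2}$, while all eigenvalues of $D$ outside the $j$th pair are at distance $\gtrsim j^{\alpha-1}$ from $j^\alpha$. Both planes being two-dimensional,
$$\operatorname{dist}\big(J\phi_i/\sqrt{\lambda_i},\ \operatorname{span}\{e_j,e_{-j}\}\big)\lesssim1/j,\qquad i\in\{2j-1,2j\}.\tag{6}$$

### 6.3 Two perturbation bounds

The first bound says that, at resolutions coarser than $\Gamma$, the landmarks only shift the spectrum.

**Proposition 6.1.** *There is a deterministic continuous function $\Delta$ on $\mathcal I$, with $0\le\Delta\lesssim h^\alpha$, such that the following holds. Let $t\in\mathcal I$ and $g\vee\Gamma\le\eta\le\mu$, and form $W$ with $t'=t+\Delta(t)$. Uniformly over $z$ with $\operatorname{Re}z\in\mathcal I$ and $|z-t|\lesssim\eta$,*
$$\big\|M(z)-\big((z+\Delta(t))D-I\big)\big\|_W\prec\sqrt{\Gamma/\eta}+j/m .$$
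*In particular, if $\Gamma/\eta$ is polynomially small, then w.o.p.*
$$\|W^{1/2}M(t+\mathrm i\eta)^{-1}W^{1/2}\|\le2.\tag{7}$$
*The same holds for the model pair.*

*Proof.* The operator to be bounded is $A(A+z)^{-1}-\Delta D$. In the unbalanced case take $\Delta=0$. Then (3) and (5) give the bound $h^\alpha/\eta\prec\Gamma/\eta$.

In the balanced case, replacing $A(A+z)^{-1}$ by $A_0(A_0+t)^{-1}$ costs, in $\|\cdot\|_W$,
$$O\Big(\frac\mu\eta\Big(\frac{h^{\alpha+1}}\mu+\frac{h^\alpha\eta}{\mu^2}\Big)\Big)=O((jh)^\alpha).$$
Put $B=tA_0(A_0+t)^{-1}$. Since $Bu=A_0(u-Bu/t)$, this is the operator (1) for the squared norm $[f]^2+t^{-1}\|f\|^2$. Lemma A.4 therefore applies to $B$ with $\tau=1/t$.

Let $a$ be the linearly interpolated symbol $(a_\nu)$ of $\mathbb EB$, evaluated at $t^{-1/\alpha}$. Define $t'=t/(1-a/t)$, so that $\Delta/t'=a/t$. Then
$$t^{-1}B-\Delta D=t^{-1}(B-\mathbb EB)+t^{-1}(\mathbb EB-a)-(a/t)(t'D-I).$$
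We bound the three terms in $\|\cdot\|_W$.

- The third term is $O((jh)^\alpha)$ by (5).
- For the second, $|\nu_*-t^{-1/\alpha}|\lesssim j(jh)^\alpha$. Lemma A.4(i) then gives $|a_\nu-a|\lesssim h^{\alpha+1}\big(1+|\langle\nu\rangle-\nu_*|+j(jh)^\alpha\big)$. The term is thus $\lesssim(jh)^{\alpha+1}+h^{2\alpha+1}/(g\eta)\prec j/m+\Gamma/\eta$.
- For the first, Lemma A.4(ii) with $\Theta=Q_mW^{-1/2}$ bounds its compression to $\operatorname{ran}Q_m$ by $\mu^{-1}m^{-\alpha-1/2}\sqrt{j\mu/\eta}=\sqrt{\Gamma/\eta}$, in the sense of $\prec$. The other blocks are $\lesssim\mu^{-1}h^\alpha\sqrt{\mu/\eta}\,(j/m)^{\alpha/2}\prec\sqrt{\Gamma/\eta}$.

Finally, (7) follows from (5) and a Neumann series. ∎

The second bound controls the sampling error. Write $\Sigma_Z=\bar P_m\Sigma\bar P_m$ and $\widehat\Sigma_Z=\bar P_m\widehat\Sigma\bar P_m$.

**Proposition 6.2.** *For $z=t+\mathrm i\eta$ with $t\in\mathcal I$ and $g\le\eta\le\mu$,*
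$$\epsilon(z):=\big\||\Sigma_Z-z|^{-1/2}(\widehat\Sigma_Z-\Sigma_Z)|\Sigma_Z-z|^{-1/2}\big\|\prec(1+\Gamma/\eta)\,j/\sqrt n .$$

*Proof.* Let $\|f\|_z^2=\langle|\Sigma_Z-z|f,f\rangle_{\mathcal H}$ and $\|u\|_*=\sum_\nu\log(e+|\nu|)|\hat u_\nu|$. Note that $\|uv\|_*\le2\|u\|_*\|v\|_*$. Fix a small $\delta>0$ and put $\Lambda=n^{2\delta}j(1+\Gamma/\eta)$. We first show that, w.o.p., every $f\in\bar{\mathcal H}_m$ has a decomposition
$$Jf=u_1+u_2,\qquad \|u_1\|_*\le\sqrt\Lambda\|f\|_z,\qquad \|u_2\|_\infty\le(j/m)\sqrt\Lambda\|f\|_z.\tag{8}$$

The map $J:\mathcal H\to H^{\alpha/2}$ is bounded, so Cauchy–Schwarz gives
$$\|Jf\|_*^2\prec j\big(\|Jf\|^2+\mu\|f\|_{\mathcal H}^2\big).\tag{9}$$
Let $\eta_1=\eta\vee n^\delta\Gamma$. Split $f$ into $O(\log n)$ spectral pieces of $\Sigma_Z$ according to their distance from $t$, with cut points $\zeta=\eta_1,2\eta_1,\ldots\le\mu$. The outermost piece lies at distance at least $\mu/2$, and (9) handles it with $u_2=0$.

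Now let $f$ be a piece whose outer cut point is $\zeta$, so that $\zeta\|f\|_{\mathcal H}^2\le2(\eta_1/\eta)\|f\|_z^2$. Put $z_1=t+\mathrm i\zeta$ and $f'=(\Sigma_Z-z_1)f$. Then $Jf=G(z_1)Jf'$ and $\|Jf'\|^2+\mu\|f'\|^2_{\mathcal H}\lesssim\mu\zeta^2\|f\|_{\mathcal H}^2$. By (4) at $z_1$,
$$Jf=Su_1,\qquad u_1=-z_1^{-1}(Jf'+M^{-1}SJf').$$
By (7) and Cauchy–Schwarz with the weights $W_\nu$, we have $\|M^{-1}w\|_*^2\prec j(\mu/\zeta)\|w\|^2$. Together with (9), this gives $\|u_1\|_*^2\prec j\zeta\|f\|^2_{\mathcal H}$. By Lemma A.1(iii), $S-I$ has norm $O((jh)^\alpha)$ on $L^\infty$, which bounds $u_2=(S-I)u_1$. Summing over the pieces proves (8).

Let $\bar f=f-\mathbb Pf$, which equals $\sqrt{c_0}\,Jf/\chi$ in the new coordinates. We claim that, simultaneously for all $f\in\bar{\mathcal H}_m$,
$$\Big|\frac1n\sum_{i=1}^n\big(\bar f(X_i)^d-\mathbb P\bar f^d\big)\Big|\prec n^{-1/2}\big(\sqrt\Lambda\|f\|_z\big)^d,\qquad d=1,2.\tag{10}$$
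Condition on $Z$. By (8), each functional $f\mapsto\bar f(x)$ has norm $\lesssim\sqrt\Lambda$ on $(\bar{\mathcal H}_m,\|\cdot\|_z)$. Apply Hoeffding's inequality in Hilbert space (Pinelis, 1994) to these functionals and to their tensor squares. This bounds the contribution of the observations that are not landmarks.

If the landmarks belong to the sample, let $\mathbb P_m$ be their empirical law. In the new coordinates, Hoeffding's inequality and a union bound give $|(\mathbb P_m-\mathbb P)e_\nu|\prec m^{-1/2}\log(e+|\nu|)$ for all $\nu$ simultaneously. By (8), the landmarks then contribute $\prec\frac mn(m^{-1/2}+\frac jm)(\sqrt\Lambda\|f\|_z)^d$. Since $j\lesssim\sqrt n$, this proves (10). The two cases of (10) bound the difference between the empirical and true variances, and $\delta$ is arbitrary. ∎

**Consequences.** Suppose that the bound in Proposition 6.2 is polynomially small. Let $\sigma_i$ be the eigenvalues of $\Sigma_Z$. The nonzero ones are also those of $\tilde L$. The min–max principle and a Neumann series give
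$$|\tilde\lambda_i-\sigma_i|\le\epsilon(z)|\sigma_i-z|,\qquad \eta\big\|(\widehat\Sigma_Z-z)^{-1}-(\Sigma_Z-z)^{-1}\big\|\le2\epsilon(z).\tag{11}$$

Let $(\lambda,\phi)$ be an eigenpair of $\Sigma$ from the $j$th pair, and put $\psi=J\phi/\sqrt\lambda$. Let $\varsigma$ be the spectral measure of $\tilde L$ at $\psi$. On $(0,\infty)$, the spectral measure of $\Sigma_Z$ at $\phi$ is $(s/\lambda)\varsigma(ds)$. Since $\int|s-\lambda|\,\varsigma(ds)\le\|A\|=o(\mu)$, the two measures differ by $o(1)$ in total variation. Hence, w.o.p.,
$$\Omega(z):=\eta^2\|(\widehat\Sigma_Z-z)^{-1}\phi\|_{\mathcal H}^2=\eta^2\|G(z)\psi\|^2+o(1).\tag{12}$$

### 6.4 Proof of Theorem 4.1

Let $B=J(I-P^\ell_{nys})J^*$. Up to our scaling, expanding the squares gives $R^\ell_{nys}=\operatorname{tr}B+O_P(n^{-1})$ and $T^\ell_{nys}=\operatorname{tr}B^2+O_P(n^{-1})$.

Proposition 6.2 with $j=\ell$ and $z=\mu+\mathrm i\mu$ gives $\pm(\widehat\Sigma_Z-\Sigma_Z)\preceq o(1)(\Sigma_Z+\mu I)$. The $i$th eigenvalue of the compression of $\Sigma_Z$ to $\operatorname{ran}(\bar P_m-P^\ell_{nys})$ is therefore at most $\tilde\lambda_{\ell+i}+o(\mu)\le\lambda_{\ell+i}+o(\mu)$.

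Now $B=\mathsf CA\mathsf C+J(\bar P_m-P^\ell_{nys})J^*$, and $L-B$ is positive with rank at most $\ell$. Thus
$$\lambda_{\ell+i}\le\lambda_i(B)\le\min\{\lambda_{\ell+i}+o(\mu),\ \lambda_i\}.$$
Use the first upper bound for $i\le N\ell$ and the second for $i>N\ell$. Since $\lambda_i\asymp i^{-\alpha}$, letting $n\to\infty$ and then $N\to\infty$ proves both statements. ∎

### 6.5 Proof of Theorem 4.2(i)

Here $\Gamma/g$ is polynomially small, uniformly in $j\le\ell$. Fix $j$, and let $\lambda,\phi,\psi$ be as in (12). By continuity, choose $t\in\mathcal I$ with $t+\Delta(t)=\lambda$. Put $z=t+\mathrm ig$ and $z'=\lambda+\mathrm ig$.

Proposition 6.1 and (5) give $\|M(z)^{-1}-(z'D-I)^{-1}\|=o(\mu/g)$. Moreover, $(z'D-I)^{-1}\psi=\lambda\psi/(\mathrm ig)$, $\|S-I\|=o(1)$ and $z/z'\to1$. So (4) gives $gG(z)\psi=\mathrm i\psi+o(1)$, and (12) gives $\Omega(z)\to1$.

To identify the eigenvalues near $t$, we use a Birman–Schwinger count. For $s>0$, consider the form
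$$2\operatorname{Re}\langle u,v\rangle-\langle Dv,v\rangle-\langle(A+s)u,u\rangle .$$
Completing the square in $u$ shows that its positive index equals the number of negative eigenvalues of $M(s)$. Completing the square in $\mathsf Cv$ instead leaves
$$\langle(L-A-s)u,u\rangle+2\operatorname{Re}\big(\langle u,\chi\rangle\langle\chi,v\rangle\big).$$
The positive index of this bordered form is one more than that of $L-A-s$ on $\chi^\perp$. Hence $M(s)$ has exactly $1+\#\{i:\sigma_i>s\}$ negative eigenvalues.

Take $s_\pm=(j\pm\frac12)^{-\alpha}-\Delta(t)$. These points lie on opposite sides of $t$, at distance $\asymp g$. By Proposition 6.1 and the argument of Section 6.2, $M(s_\pm)$ has $2j\pm1$ negative eigenvalues. Thus $|\sigma_i-t|\gtrsim g$ for $i\notin\{2j-1,2j\}$, and by (11) the same holds for $\tilde\lambda_i$.

It follows that $1-\Omega(z)\gtrsim\|(I-\tilde\Pi_j)\phi\|^2_{\mathcal H}$, so the right side tends to zero. This holds w.o.p. for both members of every pair. Since $\Pi_j$ and $\tilde\Pi_j$ both have rank two, the claim follows. ∎

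### 6.6 Proof of Theorem 4.2(ii)

Let $j=\lceil\ell/2\rceil$ and $\phi=\phi_\ell$. The quantities $g/\Gamma$, $1/j$, $j/m$ and $j/\sqrt n$ are polynomially small. Fix $\delta>0$ so small that all four are at most $n^{-C\delta}$, for a large constant $C=C(\alpha)$. Put $\eta=n^{-\delta}\Gamma$. We will prove that
$$\sup_{t\in\mathcal I}\ \eta\|G_0(t+\mathrm i\eta)e_j\|\to0\quad\text{in probability}.\tag{13}$$

**Why (13) suffices.** Since $\tilde L_0$ is real, (13) also holds for $e_{-j}$. By (6) it holds for $\psi$, and by Lemma A.5 we may replace $G_0$ by $G$. So (12) gives $\Omega(t+\mathrm i\eta)\to0$, uniformly on a grid in $\mathcal I$ of spacing $\eta$. If $\tilde\lambda_i\in\mathcal I$, then $\langle\tilde\phi_i,\phi\rangle_{\mathcal H}^2\le2\Omega(t+\mathrm i\eta)$ at the nearest grid point.

For the other eigenvalues, (12) and $\|(\tilde L-\mu)\psi\|=o(\mu)$ give $\Omega(\mu+\mathrm i\mu)\to1$. Since $\mu^2/((s-\mu)^2+\mu^2)\le\frac45$ outside $\mathcal I$, their total weight in $\phi$ tends to zero.

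In both cases of (13) we write $Q=Q_{4j}$ and use the following estimate. If $u=G_0w$ or $u=G_0^*w$, then
$$\mu\|(I-Q)u\|\lesssim h^\alpha\|u\|+\|(I-Q)w\|.\tag{14}$$
It holds because $|\langle\nu\rangle^{-\alpha}-z|\ge\mu/4$ for $|\nu|>4j$.

#### The unbalanced case

Let $V=c_0^{-1/2}w_qU_qU_r^*$. By Lemma A.2 and (3), $A_0=V^*A_{s_q(Z)}V+O(h^{\alpha+1})$, and the points of $s_q(Z)$ are i.i.d. uniform. The operator $V$ is bounded on $L^2$ and on $H^1$, so $\|(I-Q_N)VQ\|\lesssim j/N$. Also, $V^*V$ is multiplication by $\tilde b=c_0^{-1}b\circ s_r^{-1}$. Lemma A.4(i)–(ii) with $\Theta=Q_N$ and $N=\sqrt{jm}$ therefore gives
$$\|Q(A_0-a_0\tilde b)Q\|\prec m^{-\alpha}(j/m)^{1/4},\qquad m^{-\alpha}\lesssim a_0\lesssim h^\alpha.\tag{15}$$

Put $\varphi=(\mu-a_0\tilde b-z)^{-1}$, where $z=t+\mathrm i\eta$. Uniformly in $t$, we have $\eta\|\varphi\|_{H^s}\prec n^{s\delta}$ for each fixed integer $s\ge0$. Applying $\tilde L_0-z$ to $\varphi e_j$ shows that
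$$G_0e_j=\varphi e_j-G_0(D_0^{-1}-\mu)(\varphi e_j)+G_0(A_0-a_0\tilde b)(\varphi e_j).$$
For the second term, use $|\langle j+\nu\rangle^{-\alpha}-\mu|\lesssim g\langle\nu\rangle^{\alpha+1}$. For the third, insert $Q$ on both sides of $A_0-a_0\tilde b$, and use (14), (15) and $\|(I-Q)(\varphi e_j)\|\lesssim\|\varphi\|_{H^1}/j$. This yields
$$\sup_{t\in\mathcal I}\eta\|G_0e_j-\varphi e_j\|\prec n^{(\alpha+3)\delta}\big(g/\Gamma+1/j+(j/m)^{1/4}\big),$$
which is polynomially small. Finally, $\sup_t\eta\|\varphi\|\to0$, because $\eta/a_0\to0$ and the distribution of $\tilde b$ has no atoms. This proves (13).

#### The balanced case

We now write $Z$ for the $m$ uniform points $s_r(Z)=\{y_1,\dots,y_m\}$, and $G$ for $G_0(t+\mathrm i\eta)$. For a function $F$ of the landmarks, let $\nabla_xF=F(Z\cup\{x\})-F(Z)$. We use the functions $\xi_x$, the operator $\Xi$ and the number $\beta$ from the Appendix, with $\tau=0$. Put
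$$u=Ge_j,\qquad c_l(t)=\langle u,e_{j+l}\rangle,\qquad K=\lfloor n^{-\delta/2}\eta/g\rfloor .$$
Then $c_l'=\langle Gu,e_{j+l}\rangle$, $\int_{\mathbb R}\|u\|^2dt=\pi/\eta$ and $n^\delta\le K\le j$.

We compute how the $c_l$ respond to $K$ orthogonal perturbations of the landmark density. A variance bound then limits the total response.

*Step 1: one more landmark is a weak perturbation.* Let $z_1=t+\mathrm i\eta_1$ with $\eta_1=n^\delta\Gamma$. By Lemma A.1(iii), $S$ and $S^*$ are bounded on $L^1$. So (4), (5), (7) and Lemma A.1 give
$$|\langle G_0(z_1)\xi_x,\xi_x\rangle|\lesssim\mu^{-1}\big(\|\xi_x\|^2+\operatorname{tr}(W^{-1})\|\xi_x\|_1^2\big)\prec(j/m)^\alpha .$$
For real $s$,
$$\big|(s-t-\mathrm i\eta)^{-1}-(s-z_1)^{-1}\big|\le(\eta_1/\eta)\operatorname{Im}(s-z_1)^{-1}.$$
Therefore
$$\sup_x|\langle G\xi_x,\xi_x\rangle|\prec n^{2\delta}(j/m)^\alpha\le n^{-\delta}.\tag{16}$$

*Step 2: the response.* Adding $x$ to $Z$ adds $\xi_x\otimes\xi_x$ to $\tilde L_0$. Hence
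$$\nabla_xu=-\frac{(\Xi u)(x)\,G\xi_x}{1+\langle G\xi_x,\xi_x\rangle}.\tag{17}$$
We claim that, for $|l|,|l'|\le K$,
$$\Big|m\int e_l(x)\nabla_xc_{l'}\,dx+\beta\,c'_{l'-l}\Big|\prec n^{-\delta/2}m^{-\alpha}\|u\|/\eta.\tag{18}$$
Each replacement in the following argument has an error within the right side of (18). Put $u'=G^*e_{j+l'}$, so that $\|u'\|\le1/\eta$.

By (16) and $m\|\Xi\|^2\prec m^{-\alpha}$, we may drop the denominator in (17). This leaves $-m\langle e_l\Xi u,\Xi u'\rangle$. By (14), $u$ and $u'$ lie in $\operatorname{ran}Q$ up to relative error $O((jh)^\alpha)$. Lemma A.4(iii) thus lets us replace this expression by $-\beta\langle e_lu,u'\rangle=-\beta\langle G(e_lu),e_{j+l'}\rangle$. Finally, Lemma A.5 bounds the commutator of $G$ with multiplication by $e_l$ by $O(Kg/\eta^2)=O(n^{-\delta/2}/\eta)$. Commuting the two gives $-\beta c'_{l'-l}$, which proves (18).

*Step 3: the variance bound.* Define $F_l=\int_{\mathcal I}c_l\bar c_0\,dt$. For every configuration of landmarks, the inequalities of Minkowski and Bessel give
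$$\Big(\sum_l|F_l|^2\Big)^{1/2}\le\int\|u\|^2dt=\pi/\eta .$$
Let $y_0$ be one more independent uniform point. For $l\ne0$, exchangeability gives
$$\mathbb E\int e_l(x)\nabla_xF_l\,dx=\frac1{m+1}\mathbb E\Big[F_l(Z\cup\{y_0\})\sum_{i=0}^me_l(y_i)\Big].$$
The sum has second absolute moment $m+1$. Two applications of Cauchy–Schwarz yield
$$\Big|\frac mK\sum_{l=1}^K\mathbb E\int e_l(x)\nabla_xF_l\,dx\Big|\le\frac\pi\eta\sqrt{\frac mK}\lesssim n^{-\delta/4}\,\frac{m^{-\alpha}}{\eta^2}.\tag{19}$$
The last step uses $m^{-2\alpha-1}=\Gamma g$.

Now evaluate the left side of (19) by expanding
$$\nabla_x(c_l\bar c_0)=\bar c_0\nabla_xc_l+c_l\overline{\nabla_xc_0}+\nabla_xc_l\,\overline{\nabla_xc_0}.$$
Multiply by $me_l(x)$ and integrate in $x$. Up to errors $\prec n^{-\delta/2}m^{-\alpha}\|u\|^2/\eta$, the three terms contribute as follows.

- The first gives $-\beta c_0'\bar c_0$, by (18).
- The second gives $-\beta c_l\overline{c_l'}$, by (18). Its average over $l$ is within the error, since $\sum_l|c_lc_l'|\le\|u\|^2/\eta$ and $K\ge n^\delta$.
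- The third is within the error. Indeed, (17) bounds it by $4m\|\Xi u\|^2\sup_x\|G\xi_x\|^2$, and $\|G\xi_x\|^2=\operatorname{Im}\langle G\xi_x,\xi_x\rangle/\eta$ is controlled by (16).

Take expectations, integrate over $t\in\mathcal I$, and compare with (19). Since $m^{-\alpha}\prec\beta$,
$$\eta^2\,\mathbb E\int_{\mathcal I}c_0'\bar c_0\,dt\to0.\tag{20}$$

*Step 4: conclusion.* We may replace $\mathcal I$ by $\mathbb R$ in (20). Indeed, $|c_0'\bar c_0|\le\|u\|^2/\eta$, and $\eta\int_{\mathbb R\setminus\mathcal I}\|u\|^2dt\to0$ because $\eta+\|(\tilde L_0-\mu)e_j\|=o(\mu)$.

Let $Y(s)=\langle e^{-\mathrm is\tilde L_0/\eta}e_j,e_j\rangle$, so that $|Y|\le1$ and
$$\eta\,c_0(t)=\mathrm i\int_0^\infty e^{\mathrm ist/\eta-s}\,Y(s)\,ds .$$
Plancherel's theorem gives
$$\eta^2\int_{\mathbb R}c_0'\bar c_0\,dt=2\pi\mathrm i\int_0^\infty se^{-2s}|Y(s)|^2ds .$$
By (20), the expectation of the last integral tends to zero. Since $|Y|\le1$, also $\mathbb E\int_0^\infty e^{-s}|Y(s)|\,ds\to0$. For every $t$,
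$$\eta^2\|Ge_j\|^2=\eta\operatorname{Im}c_0(t)\le\int_0^\infty e^{-s}|Y(s)|\,ds .$$
This proves (13) and the theorem. ∎

### 6.7 Proof of Corollary 4.3

NY-EKPCA is polynomially cheaper exactly when $\gamma<(1+\theta)/2$. This is compatible with $\gamma>\theta/\rho$ exactly when $\theta<\rho/(2-\rho)$. If $\theta>\rho/(2-\rho)$, then every $\gamma\le(1+\theta)/2$ satisfies $\theta>\rho\gamma$. The value of $\rho/(2-\rho)$ is $\frac{2\alpha+1}{2\alpha+3}>\frac12$ in the balanced case and $\frac\alpha{\alpha+2}$ in the unbalanced case. ∎

## A Technical Results

For $\tau\ge0$, write $[f]_\tau^2=[f]^2+\tau\|f\|^2=\sum_\nu d_\nu|\hat f_\nu|^2$. Uniformly in $\tau$, the first differences of $(d_\nu)$ are $O(\langle\nu\rangle^{\alpha-1})$ and the second differences are $O(\langle\nu\rangle^{\alpha-2})$. Let $A_Z^\tau$ be the reproducing kernel of $(\mathcal N_Z,[\cdot]_\tau)$. For $x,y\notin Z$, define
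$$\xi_x=\frac{A_Z^\tau(\cdot,x)}{\sqrt{A_Z^\tau(x,x)}},\quad v_x=(e_1-e_1(x))\,\xi_x,\quad \omega(x,y)=[\xi_x,\xi_y]_\tau,\quad (\Xi u)(x)=\langle u,\xi_x\rangle .$$
The real function $\xi_x$ is a unit vector spanning the orthogonal complement of $\mathcal N_{Z\cup\{x\}}$ in $\mathcal N_Z$. Hence $A^\tau_{Z\cup\{x\}}=A_Z^\tau-\xi_x\otimes\xi_x$.

**Lemma A.1.** *Let $Z$ be $h$-dense, with $h\le\frac12$. The following hold uniformly in $Z$ and $\tau$.*

*(i) For $f\in\mathcal N_Z$, $\sum_\nu(h^{-\alpha}+|\nu|^\alpha)|\hat f_\nu|^2\lesssim[f]^2$. Consequently,*
$$\|f\|^2_{H^{(\alpha-1)/2}}\lesssim h[f]^2,\quad \|A_Z^\tau\|\lesssim h^\alpha,\quad A_Z^\tau(x,x)\lesssim h^{\alpha-1},\quad \|e_{-1}A_Z^\tau e_1-A_Z^\tau\|\lesssim h^{\alpha+1}.$$

*(ii) $[v_x]_\tau\lesssim h$, $\ \|\xi_x\|_1^2\lesssim h^{\alpha+1}$ and $|\omega(x,y)|\lesssim1\wedge\big(h/\operatorname{dist}(x,y)\big)$.*

*(iii) $A_Z^\tau$ has norm $O(h^\alpha)$ on $L^1$ and on $L^\infty$, and $\|\Xi\|^2\lesssim h^{\alpha+1}\log(1/h)$.*

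*Proof.* *(i)* Partition $\mathbb T$ into arcs $I$ with lengths in $[h,2h]$, and pick $y_I\in I\cap Z$. Put $\|u\|_Z^2=\sum_I|I||u(y_I)|^2$. The fundamental theorem of calculus gives
$$\|u\|\le\|u\|_Z+2h\|u'\|,\qquad \|u\|_Z^2\le\|u\|^2+4h\|u\|\|u'\| .$$
Let $N=1/(8\pi h)$. Apply the first inequality to $Q_Nf$ and the second to the dyadic frequency blocks of $f-Q_Nf$. Since $f$ vanishes on $Z$ and $\alpha>1$,
$$\|Q_Nf\|\le2\|f-Q_Nf\|_Z\lesssim\sum_{i\ge0}2^{i/2}(2^iN)^{-\alpha/2}[f]\lesssim h^{\alpha/2}[f].$$
This proves the first claim. The next three follow from $\langle\nu\rangle^{\alpha-1}\le h(h^{-\alpha}+|\nu|^\alpha)$, from (1), and from Cauchy–Schwarz, respectively. For the last, multiplication by $e_1$ preserves $\mathcal N_Z$ and $[e_1f]_\tau^2=(1+O(h))[f]_\tau^2$, so (1) applies again.

*(ii)* By rotation, take $x=0$, and write $\xi=\xi_0$ and $v=v_0$. The function $|e_1-1|^2\xi$ vanishes on $Z\cup\{0\}$, so it is $[\cdot,\cdot]_\tau$-orthogonal to $\xi$. In Fourier coefficients,
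$$2\sum_\nu d_\nu|\hat\xi_\nu|^2=\sum_\nu(d_\nu+d_{\nu-1})\operatorname{Re}\big(\hat\xi_\nu\overline{\hat\xi_{\nu-1}}\big).$$
Since $\xi$ is real and $[v]_\tau=[\bar v]_\tau$, it follows that
$$[v]_\tau^2=\tfrac12\sum_\nu(d_\nu+d_{\nu-1})|\hat\xi_\nu-\hat\xi_{\nu-1}|^2=\tfrac12\sum_\nu(d_{\nu+1}-2d_\nu+d_{\nu-1})|\hat\xi_\nu|^2 .$$
Splitting the last sum at $|\nu|=1/h$ gives $[v]_\tau^2\lesssim h^{1-\alpha}\|\xi\|_1^2+h^2$.

Next, splitting $\int|\xi|$ at distance $s$ from $0$ gives $\|\xi\|_1\lesssim s^{1/2}\|\xi\|+s^{-1/2}\|v\|$. Optimizing in $s$ and using (i),
$$\|\xi\|_1^2\lesssim\|\xi\|\|v\|\lesssim h^\alpha[v]_\tau .$$
Thus $[v]_\tau^2\lesssim h[v]_\tau+h^2$, which proves the first two bounds. The third follows from $[v_y,\xi_x]_\tau=(e_1(x)-e_1(y))\,\omega(x,y)$.

*(iii)* We have $\int|A_Z^\tau(x,y)|\,dy=\sqrt{A_Z^\tau(x,x)}\,\|\xi_x\|_1\lesssim h^\alpha$. Also, $\Xi^*w=\int w(x)\xi_x\,dx$ lies in $\mathcal N_Z$. Schur's test for the kernel $\omega$ gives $[\Xi^*w]_\tau^2\lesssim h\log(1/h)\|w\|^2$, and (i) completes the proof. ∎

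**Lemma A.2.** *Let $r$ be any fixed smooth positive density, and put $\tilde f=U_rf/w_r$. Then $[f]^2=\langle D_r\tilde f,\tilde f\rangle$, where $D_r-D_0$ has order $\alpha-2$. If $Z$ is $h$-dense, then*
$$\|U_rA^{\mathbb P}U_r^*-w_rA_{s_r(Z)}w_r\|\lesssim h^{\alpha+1}.$$

*Proof.* Up to order $\alpha-2$, the form $[f]^2$ is that of $D_0$. This is a classical pseudodifferential operator with principal symbol $|\zeta/2\pi|^\alpha$ and zero subprincipal symbol. For operators on half-densities, these two symbols are invariant under changes of coordinates and determine the operator modulo order $\alpha-2$ (Hörmander, 1985, Theorem 18.1.33).

The half-density $f$ becomes $fr^{-1/2}=r^{-\alpha/2}\tilde f$ in the coordinate $s_r$, and the principal symbol becomes $r^\alpha|\zeta/2\pi|^\alpha$. Multiplying an operator on both sides by $r^{-\alpha/2}$ multiplies both symbols by $r^{-\alpha}$. This proves the first claim.

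The map $f\mapsto\tilde f$ takes $\mathcal N_Z$ onto $\mathcal N_{s_r(Z)}$, and $\langle u,f\rangle_{L^2(\mathbb P)}=\langle w_rU_ru,\tilde f\rangle$. On $\mathcal N_Z$, Lemma A.1(i) gives $[f]^2=(1+O(h))[\tilde f]^2$. The second claim now follows from (1). ∎

**Lemma A.3.** *Let $F(Z)$ be a self-adjoint matrix whose dimension and norm are polynomially bounded in $n$. Suppose that, for every $h$-dense $Z$,*
$$\sup_x\|\nabla_xF\|\le c_1,\qquad \Big\|\int(\nabla_xF)^2dx\Big\|\le c_2^2,$$
*where $c_1\ge n^{-O(1)}$. Then $\|F-\mathbb EF\|\prec c_1+\sqrt m\,c_2$ for $m$ i.i.d. uniform points.*

*Proof.* Let $\mathbb E_i$ condition on $y_1,\dots,y_i$. The Doob martingale differences are $(\mathbb E_i-\mathbb E_{i-1})[F(Z)-F(Z\setminus\{y_i\})]$. Insert in the bracket the indicator that $Z\setminus\{y_i\}$ is $h$-dense. This changes the sum by $O(n^{-c})$ in expected norm, for every $c$.

The new martingale differences have norm at most $2c_1$ and conditional second moment at most $c_2^2I$. In dimension $d$, the matrix Freedman inequality (Tropp, 2011) bounds the probability that their sum has norm above $s$ by $2d\exp\big(-s^2/(2mc_2^2+\frac43c_1s)\big)$. ∎

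**Lemma A.4.** *Let $Z$ consist of $m$ i.i.d. uniform points.*

*(i) $\mathbb EA_Z^\tau$ is a Fourier multiplier. Its symbol is even and satisfies $0\le a_\nu\lesssim h^\alpha$ and $|a_{\nu+1}-a_\nu|\lesssim h^{\alpha+1}$. If $\tau=0$, then $a_0\gtrsim m^{-\alpha}$.*

*(ii) For a deterministic real multiplier $\Theta$ supported in $|\nu|\le m$,*
$$\|\Theta(A_Z^\tau-\mathbb EA_Z^\tau)\Theta\|\prec m^{-\alpha-1/2}\|\Theta\|\sqrt{\operatorname{tr}\Theta^2}.$$

*(iii) Let $\tau=0$ and $\beta=m\,\mathbb E\|\Xi1\|^2$. Then $m^{-\alpha}\prec\beta\prec m^{-\alpha}$. For $1\le N\le m$, simultaneously for all $|l|\le N$ and $u,u'\in\operatorname{ran}Q_N$,*
$$\big|m\langle e_l\Xi u,\Xi u'\rangle-\beta\langle e_lu,u'\rangle\big|\prec m^{-\alpha}\sqrt{N/m}\,\|u\|\|u'\| .$$

*Proof.* *(i)* Rotation invariance, reality of the kernel and Lemma A.1(i) give everything except the lower bound. For that, divide $\mathbb T$ into $2m$ equal arcs, and place a rescaled copy of a fixed nonnegative smooth bump in each arc that has no landmark in its interior. The sum $f$ lies in $\mathcal N_Z$, with $\int f\gtrsim1$. Interpolation between integer Sobolev norms gives $[f]^2\lesssim m^\alpha$. By (1), $\langle A_Z1,1\rangle\gtrsim m^{-\alpha}$ for every $Z$.

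*(ii)* For $F=\Theta A_Z^\tau\Theta$, we have $\nabla_xF=-\Theta\xi_x\otimes\Theta\xi_x$. By Lemma A.1, we may apply Lemma A.3 with $c_1\asymp h^{\alpha+1}\operatorname{tr}\Theta^2$ and $c_2^2\asymp c_1\|\Theta\|^2h^{\alpha+1}\log(1/h)$. The claim follows because $\operatorname{tr}\Theta^2\le3m\|\Theta\|^2$.

*(iii)* Lemma A.1(ii) gives the upper bound on $\beta$. The lower bound follows from
$$m^{-\alpha}\lesssim\langle A_Z1,1\rangle=\int\sqrt{A_Z(x,x)}\,(\Xi1)(x)\,dx\lesssim h^{(\alpha-1)/2}\|\Xi1\| .$$
Next,
$$(\Xi u-u\,\Xi1)(x)=\int\frac{u(y)-u(x)}{e_1(y)-e_1(x)}\,v_x(y)\,dy .$$
The difference quotient has squared $L^2(\mathbb T^2)$ norm $\sum_\nu|\nu||\hat u_\nu|^2$, and $\|v_x\|^2\lesssim h^{\alpha+2}$. Thus $\|\Xi u-u\,\Xi1\|^2\lesssim Nh^{\alpha+2}\|u\|^2$. Within the stated error, we may therefore replace $m\langle e_l\Xi u,\Xi u'\rangle$ by $\langle\beta_Ze_lu,u'\rangle$, where $\beta_Z=m(\Xi1)^2$. By rotation invariance, $\mathbb E\beta_Z(x)=\beta$.

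Adding a landmark $y$ replaces $\xi_x$ by $(\xi_x-\omega\xi_y)/\sqrt{1-\omega^2}$, where $\omega=\omega(x,y)$. Use this formula when $|\omega|\le\frac12$, and otherwise use the bound $\beta_Z\lesssim mh^{\alpha+1}$ for both configurations. This gives $|\nabla_y\beta_Z(x)|\le\vartheta(x-y)$, where
$$\vartheta(x)\asymp mh^{\alpha+1}\Big(1\wedge\frac h{\operatorname{dist}(x,0)}\Big),\qquad \|\vartheta\|_1\prec m^{-\alpha-1}.$$
For $u,u'\in\operatorname{ran}Q_{2N}$, Cauchy–Schwarz and $\|u'\|_\infty^2\le(4N+1)\|u'\|^2$ give
$$|\langle(\nabla_y\beta_Z)u,u'\rangle|^2\le(4N+1)\|\vartheta\|_1\|u'\|^2\int\vartheta(x-y)|u(x)|^2dx .$$
So Lemma A.3 applies to $F=Q_{2N}\beta_ZQ_{2N}$ with $c_1=(4N+1)\|\vartheta\|_1$ and $c_2^2=(4N+1)\|\vartheta\|_1^2$. This proves the claim. ∎

**Lemma A.5.** *Let $z=t+\mathrm i\eta$ with $t\in\mathcal I$ and $g\le\eta\le\mu$. For $h$-dense landmarks, with $e_l$ acting by multiplication,*
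$$\|G-G_0\|\lesssim g/\eta^2,\qquad \|G_0e_l-e_lG_0\|\lesssim|l|\,g/\eta^2 .$$

*Proof.* Compare the model pair with a second pair $(D',A')$, which is either $(D,A)$ or $(e_{-1}D_0e_1,\,e_{-1}A_0e_1)$. In both cases $D'-D_0$ has order $\alpha-1$ and $\|A'-A_0\|\lesssim h^{\alpha+1}\le g$. Hence $\|S'-S_0\|\lesssim1/j$.

The operators $S_0$, $S'$ and their inverses are uniformly bounded, and both resolvents have norm at most $1/\eta$. So (4) gives $\|M_0^{-1}\|+\|M'^{-1}\|\lesssim\mu/\eta$. The identity $zD_0M_0^{-1}=I+S_0M_0^{-1}$ then gives $\mu\|D_0M_0^{-1}\|\lesssim\mu/\eta$. Since
$$\mu\|v\|_{H^{\alpha-1}}\lesssim j^{-1}\big(\|v\|+\mu\|D_0v\|\big),$$
we obtain $\|(M'-M_0)M_0^{-1}\|\lesssim\mu/(j\eta)$, and hence $\|M'^{-1}-M_0^{-1}\|\lesssim\mu^2/(j\eta^2)$.

Substituting into (4) gives $\|G'-G_0\|\lesssim g/\eta^2$. This proves the first claim and the case $l=1$ of the second. The general case follows by telescoping. ∎
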